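# Ergodic rates beyond O(1/N) for a primal-dual algorithm with one proximal step per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ergodic rate of the first-order primal-dual algorithm is of order $\|K\|/N$, where $K$ is the coupling operator. We obtain faster rates with one evaluation of each proximal map per iteration, by changing the point from which each step starts. In the Euclidean case, $\|K\|$ is replaced by an entropy number of $K$, which tends to zero whenever $K$ is compact. A matching lower bound holds for every fixed $K$ with regularly decaying singular values. For the entropy distance on a simplex, the coupling term decays like $N^{-3/2}$ up to logarithms, for every $K$.

**MSC Classification:** 90C25, 90C47, 65K10, 65Y20

**Keywords:** Saddle-point problems, primal-dual algorithms, ergodic convergence, proximal oracle, entropy numbers.

## 1 Introduction

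Chambolle and Pock [4, Theorem 1] proved an ergodic $O(1/N)$ estimate for a primal-dual algorithm with an explicit smooth term and non-linear proximity operators. It holds for step sizes with $(1/\tau-L_f)/\sigma\ge\|K\|^2$. With the best such steps, the primal-dual gap on balls of radii $R_x,R_y$ is of order
$$\frac{L_fR_x^2+\|K\|R_xR_y}{N}.$$
We show that the second term can be made of smaller order, with the same number of proximal steps and gradients, and at most three times as many products with $K$ and $K^T$.

In the Euclidean case, we replace $\|K\|$, both in the step size condition and in the rate, by
$$L_N=\sup_{n\ge1}\ e^{-N/(20n)}(s_1s_2\cdots s_n)^{1/n}\ \le\ \|K\|, \tag{1}$$
where $s_1\ge s_2\ge\dots$ are the singular values of $K$ (Theorem 1). If $f=0$ and $s_n/s_{2n}$ is bounded, no deterministic method has a better rate, even one that knows $K$ completely (Theorem 2). If one of the variables lies in a simplex with the entropy distance, we obtain the exponent $3/2$ with no assumption on the singular values (Theorem 3).

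Later work on the algorithm of [4] has enlarged the admissible steps by constant factors [13, 1, 24, 6]. The term in $L_f$ can be accelerated [5], while $\|K\|/N$ is optimal for the worst operator of a given Euclidean norm [19].

The closest results are due to Karmarkar, O'Carroll and Sidford. After $N$ products with $K$ and $K^T$, they reach the accuracy $O(N^{-1-1/p})$ for composite Euclidean problems with bounded Schatten $p$-norm [9, Theorem 1.5], and $\tilde O(N^{-3/2})$ for matrix games over a simplex [10]. The latter is optimal up to logarithms [11]. These results count only the products. The rest of the problem is known explicitly, and each step solves a coupled saddle-point problem which contains a model of $K$. Here, as in [4], the nonsmooth terms are arbitrary, they are available only through their separate proximal maps, and every evaluation of these maps is counted.

Our algorithms use the half-spaces produced by a forward-backward step [23, 3], the method of centres of gravity [12, 17], and accuracy certificates [16]. Barycentres of log-concave priors are also used in learning theory [7], and another way of combining dimension-free and cutting-plane estimates is given in [20]. Computing the centres needs no access to the problem data, but it is expensive. Our results therefore concern the number of iterations and oracle calls, not running time.

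The problem under study is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+f(x)+g(x)-h^*(y). \tag{2}$$
Each space carries one of the two geometries used in the examples of [4]. We describe them for $\mathcal X$.

* *Euclidean:* $\mathcal X$ is a real Hilbert space and $D_x(x,x')=\frac12\|x-x'\|^2$.
* *Entropy:* $\mathcal X=\mathbb R^l$, $l\ge2$, has the $\ell_1$ norm, and $D_x(x,x')=\sum_ix_i\log(x_i/x_i')$ on the unit simplex. The domain of $g$ lies in the simplex and contains a point with positive entries.

In both cases $D_x(x,x')\ge\frac12\|x-x'\|^2$. We assume that

(i) $K\neq0$ is linear and $|\langle Kx,y\rangle|\le L\|x\|\|y\|$;

(ii) $f$ is convex and $\nabla f$ is $L_f$-Lipschitz on $\mathcal X$ (on the simplex, in the entropy case);

(iii) $g$ and $h^*$ are proper, lower semicontinuous and convex, and are accessed only through their proximal maps for $D_x$ and $D_y$.

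For $z=(x,y)$ and $z'=(x',y')$ we write
$$\mathcal G(z',z)=\mathcal L(x',y)-\mathcal L(x,y'),\qquad \omega(z,z')=\langle Kx,y'\rangle-\langle Kx',y\rangle .$$
The form $\omega$ is skew-symmetric. Between Hilbert spaces, the singular values are
$$s_n=\sup_{\dim E=n}\ \min_{x\in E,\ \|x\|=1}\|Kx\|,$$
with $s_n=0$ if $n>\dim\mathcal X$. They are the same for $K$ and $K^T$, and $K$ need not be compact. The symbol $|\cdot|$ denotes the standard Euclidean norm.

## 2 The general iteration

Both of our algorithms use the general iteration of [4] without extrapolation.

> **Iteration:** $\hat z=\mathcal{PD}_{\tau,\sigma}(\bar z)$
> $$\begin{cases}\hat x=\arg\min_x\ g(x)+\langle\nabla f(\bar x)+K^T\bar y,x\rangle+\frac1\tau D_x(x,\bar x),\\[2pt] \hat y=\arg\min_y\ h^*(y)-\langle K\bar x,y\rangle+\frac1\sigma D_y(y,\bar y).\end{cases}\tag{3}$$

We call a point *positive* if all its simplex coordinates, if any, are positive. The point $\bar z$ will always be positive. Then so is $\hat z$, because the entropy has infinite slope at the boundary. Put $D=D_x/\tau+D_y/\sigma$. The next statement is a case of [4, Lemma 1].

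**Lemma 1.** *If (3) holds, then for all $z\in\operatorname{dom}g\times\operatorname{dom}h^*$,*
$$\mathcal G(\hat z,z)\le\ell(z):=D(z,\bar z)-D(z,\hat z)-(1-\tau L_f)D(\hat z,\bar z)+\omega(\hat z-\bar z,z-\bar z). \tag{4}$$

*Proof.* If $\phi$ is convex and $\hat x$ minimizes $\phi+\frac1\tau D_x(\cdot,\bar x)$, the optimality condition gives
$$\phi(\hat x)-\phi(x)\le\tfrac1\tau\big(D_x(x,\bar x)-D_x(x,\hat x)-D_x(\hat x,\bar x)\big).$$
We apply this to both lines of (3) and add the inequality
$$f(\hat x)-f(x)\le\langle\nabla f(\bar x),\hat x-x\rangle+\tau L_fD(\hat z,\bar z),$$
which follows from (ii). The bilinear terms that remain are
$$\langle K\hat x,y\rangle-\langle Kx,\hat y\rangle+\langle K(x-\hat x),\bar y\rangle-\langle K\bar x,y-\hat y\rangle=\omega(\hat z-\bar z,z-\hat z).$$
By skew-symmetry this equals $\omega(\hat z-\bar z,z-\bar z)$. □

The function $\ell$ is affine, and it is known once $K\hat x$ and $K^T\hat y$ have been computed. Suppose that $z^n=\mathcal{PD}_{\tau,\sigma}(\bar z^n)$ for $n=1,\dots,N$, and let $\ell_n$ be the corresponding functions. For a bounded closed convex set $C$, let
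$$E_N(C)=\max_{z\in C}\ \min_{n\le N}\ell_n(z).$$
Following [16], we choose weights $\lambda_n\ge0$ with sum $1$ which minimize $\max_{z\in C}\sum_n\lambda_n\ell_n(z)$, and define the ergodic average
$$Z^N=(X^N,Y^N)=\sum_{n=1}^N\lambda_nz^n. \tag{5}$$

**Lemma 2.** *For all $z\in C$ one has $\mathcal G(Z^N,z)\le\sum_n\lambda_n\ell_n(z)\le E_N(C)$.*

*Proof.* The first inequality follows from (4) and the convexity of $\mathcal G(\cdot,z)$. Outside the domains, its left side is $-\infty$. The second is the minimax theorem, applied to the compact convex set $\{(\ell_n(z))_{n}:z\in C\}\subset\mathbb R^N$. □

It remains to choose the points $\bar z^n$ so that $E_N(C)$ is small.

## 3 Euclidean primal-dual algorithm

In this section both geometries are Euclidean. We give $\mathcal X\times\mathcal Y$ the norm $\|z\|^2=\|x\|^2/\tau+\|y\|^2/\sigma$ and the associated inner product. Then $\omega(z,z')=\langle Sz,z'\rangle$, where $S(x,y)=(-\tau K^Ty,\sigma Kx)$ is skew-adjoint. With
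$$u^n=z^n-\bar z^n,\qquad a^n=u^n+Su^n,\qquad\beta=1-\tau L_f/2,$$
the function in (4) becomes
$$\ell_n(z)=\langle a^n,z-\bar z^n\rangle-\beta\|u^n\|^2. \tag{6}$$

> **Algorithm 1: Recentred Euclidean primal-dual algorithm**
>
> * Input: number of iterations $N$, radius $R>0$, steps $\tau,\sigma>0$.
> * Initialization: choose $z^0$, and let $\bar z^1=z^0$, $\rho=2R/\sqrt N$.
> * Iterations: for $n=1,\dots,N$, let $z^n=\mathcal{PD}_{\tau,\sigma}(\bar z^n)$. If $u^n=0$, return $z^n$. Otherwise put
> $$H_n=\operatorname{span}(a^1,\dots,a^n),\qquad V_n=\{z:\langle a^j,z-\bar z^j\rangle\ge0\text{ for all }j\le n\}.$$
> Let $\mu_n$ be the Gaussian measure on $z^0+H_n$ with mean $z^0$ and covariance $\rho^2I$. Let $\bar z^{n+1}$ be the barycentre of $\mu_n$ conditioned on $V_n$.
> * Output: the average (5) for $C=\{z:\|z-z^0\|\le R\}$.

If $u^n=0$, then $\ell_n=0$ and $z^n$ is a saddle point. We disregard this case from now on.

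### 3.1 Convergence analysis

We use two classical inequalities.

**(G)** For a probability measure with a log-concave density in finite dimension, every closed half-space containing the barycentre has measure at least $1/e$ (Grünbaum's inequality, see [14, Section 5]).

**(S)** If $(\chi_1,\dots,\chi_N)$ is a centred Gaussian vector and $t>0$, then $\mathbb P(\max_n|\chi_n|\le t)\ge\prod_n\mathbb P(|\chi_n|\le t)$ (Šidák [22]).

**Theorem 1.** *Let $L_N$ be given by (1), and let the steps satisfy*
$$\tau L_f<2,\qquad\tau\sigma L_N^2\le1. \tag{7}$$
*Then, for all $(x,y)$ with $\|x-x^0\|^2/\tau+\|y-y^0\|^2/\sigma\le R^2$, the output of Algorithm 1 satisfies*
$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{4R^2}{(1-\tau L_f/2)\,N}. \tag{8}$$

**Remark 1.** Let $\log^+=\max(\log,0)$. Since $(s_i)$ is nonincreasing, $\sum_i\log^+(\tau\sigma s_i^2)=\sup_{n\ge0}\log\prod_{i\le n}(\tau\sigma s_i^2)$. The second condition in (7) is therefore equivalent to
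$$\sum_i\log^+(\tau\sigma s_i^2)\le N/10. \tag{9}$$
If $(1/\tau-L_f)/\sigma\ge\|K\|^2$, as in [4], the sum vanishes and (7) holds for every $N$. For larger steps, each singular value with $\tau\sigma s_i^2>1$ costs only a logarithmic number of iterations.

*Proof.* We bound $\mu_N(V_N)$ from above and from below.

The set $V_n$ is invariant under translations orthogonal to $H_n$. Hence the restrictions of $\mu_n$ and of $\mu_m$ to $V_n$ have the same mass and barycentre for all $m\ge n$. Let $V_0$ be the whole space. Then $V_n$ is obtained from $V_{n-1}$ by a cut through the barycentre. Its normal $a^n$ is nonzero, since $\langle a^n,u^n\rangle=\|u^n\|^2$. By (G), each side of the cut carries at least a third of the mass. So the algorithm is well defined, and
$$\mu_N(V_N)\le(2/3)^N<e^{-0.4N}. \tag{10}$$

By Lemma 2 it suffices to show that $E_N(C)\le\rho^2/\beta$. Assume, to the contrary, that some $z\in C$ has $\ell_n(z)\ge\rho^2/\beta$ for all $n$. Projecting $z$ onto $z^0+H_N$ keeps it in $C$ and changes no $\ell_n(z)$, so we may take $z\in z^0+H_N$. By (6),
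$$\langle a^n,z-\bar z^n\rangle\ge\rho^2/\beta+\beta\|u^n\|^2\ge2\rho\|u^n\|.$$
Thus $V_N$ contains $z+\rho P$, where
$$P=\{\xi\in H_N:\ |\langle a^n,\xi\rangle|\le2\|u^n\|\text{ for all }n\le N\}.$$
Let $\xi$ be a standard Gaussian vector in $H_N$ and let $b=(z-z^0)/\rho$, so that $\|b\|^2\le N/4$. As $P$ is symmetric,
$$\mu_N(V_N)\ge\mathbb P(\xi\in b+P)=e^{-\|b\|^2/2}\,\mathbb E\big[\cosh\langle b,\xi\rangle\,1_P(\xi)\big]\ge e^{-N/8}\,\mathbb P(\xi\in P). \tag{11}$$

Let $U=\operatorname{span}(u^1,\dots,u^N)$, let $T:U\to H_N$ be the restriction of $I+S$, and let $\chi=T^T\xi$. The event $\xi\in P$ is the event
$$|\langle u^n,\chi\rangle|\le2\|u^n\|\quad\text{for all }n\le N. \tag{12}$$
Since $\|Tu\|^2=\|u\|^2+\|Su\|^2$, the covariance $\Sigma=T^TT$ of $\chi$ has eigenvalues $1+\kappa_i^2$, where the $\kappa_i$ are the singular values of $S|_U$.

The space $U$ lies in a product $E\times F$ of finite-dimensional subspaces. The singular values of $S|_{E\times F}$ are those of $\sqrt{\tau\sigma}K|_E$ together with those of $\sqrt{\tau\sigma}K^T|_F$. Restriction to a subspace does not increase singular values, so (9) gives
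$$\sum_i\log^+\kappa_i\le2\sum_i\log^+(\sqrt{\tau\sigma}s_i)\le N/10 .$$

Let $\Sigma'$ have the eigenvectors of $\Sigma$ and the eigenvalues $\min(2,1+\kappa_i^2)$. Because $\Sigma'\preceq\Sigma$, the ratio of the density of $\mathcal N(0,\Sigma)$ to that of $\mathcal N(0,\Sigma')$ is everywhere at least
$$\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}=\prod_{\kappa_i>1}\Big(\frac2{1+\kappa_i^2}\Big)^{1/2}\ge\prod_{\kappa_i>1}\kappa_i^{-1}\ge e^{-N/10}.$$
Under $\mathcal N(0,\Sigma')$, each variable $\langle u^n,\chi\rangle/\|u^n\|$ has variance at most $2$. By (S), the event (12) then has probability at least $\operatorname{erf}(1)^N\ge e^{-0.172N}$. Together with (11), this yields
$$\mu_N(V_N)\ge e^{-(0.125+0.1+0.172)N}=e^{-0.397N},$$
which contradicts (10). □

**Remark 2.** Suppose that there is a saddle point $z^*$ with $\|z^*-z^0\|\le R/2$, and let $\varepsilon$ be the right side of (8). The affine function $\sum_n\lambda_n\ell_n$ is nonnegative at $z^*$ and at most $\varepsilon$ on $C$, so its slope is at most $2\varepsilon/R$. Hence the estimate extends to every $z\in\mathcal X\times\mathcal Y$:
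$$\mathcal G(Z^N,z)\le\varepsilon\big(1+2\|z-z^0\|/R\big).$$

**Remark 3.** The barycentres are integrals in dimension at most $N$, and they need not be exact. A one-dimensional log-concave density of variance $1$ is bounded by $1$ [14, Section 5], and $1/e-1/30>1/3$. So (10), and hence the theorem, still hold if $\bar z^{n+1}\in z^0+H_n$ has an error of at most $1/30$ of a standard deviation in every direction. This is the kind of accuracy that sampling methods provide [2, 14].

### 3.2 Parameter choices

Given $R_x,R_y>0$, choose
$$\frac1\tau=L_f+L_N\frac{R_y}{R_x},\qquad\frac1\sigma=L_N\frac{R_x}{R_y},\qquad R^2=L_fR_x^2+2L_NR_xR_y.$$
Then (7) holds and $\beta\ge1/2$. For $\|x-x^0\|\le R_x$ and $\|y-y^0\|\le R_y$ we obtain
$$\mathcal L(X^N,y)-\mathcal L(x,Y^N)\le\frac{8L_fR_x^2+16L_NR_xR_y}{N}. \tag{13}$$
For compact $K$, the number $L_N$ is, up to an absolute factor, the least radius for which $e^{N/20}$ balls cover the image of the unit ball [8]. In this sense it is an entropy number. For $f=0$, (13) gives the following rates, uniformly in $g$ and $h^*$.

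* If $K$ is compact, then $(s_1\cdots s_n)^{1/n}\to0$. Hence $L_N\to0$, and the rate is $o(1/N)$.
* If $s_n\le cn^{-\alpha}$, then $L_N\le c\sup_{t>0}e^{-Nt/20}(et)^\alpha=c(20\alpha/N)^\alpha$. The rate is $O(N^{-1-\alpha})$.
* If $K$ has rank $r$, then $L_N\le\|K\|e^{-N/(20r)}$, and the rate is linear.

**Remark 4.** The singular values need not be known, because $E_N(C)$ is computable. Let $f=0$ and fix a tolerance $\varepsilon$. Run the algorithm for $N=1,2,4,\dots$, with $N\varepsilon/(8R_xR_y)$ in place of $L_N$ in the choices above, until $E_N(C)\le\varepsilon$. By the proof of Theorem 1, this happens as soon as $8L_NR_xR_y/N\le\varepsilon$. The total number of iterations is at most four times the least such $N$.

**Remark 5.** Let $f=0$, and let $g$ and $h^*$ be strongly convex with parameters $\gamma$ and $\delta$. Take $\tau=16/(\gamma N)$ and $\sigma=16/(\delta N)$, where $N\sqrt{\gamma\delta}\ge16L_N$. Then (7) holds, and $\mathcal G(Z^N,z^*)\ge\frac8N\|Z^N-z^*\|^2$ at the saddle point $z^*$. So $\|z^0-z^*\|^2\le R^2$ implies $\|Z^N-z^*\|^2\le R^2/2$, and restarting gives linear convergence. If $s_n\le cn^{-\alpha}$, each halving takes $O\big(1+(c/\sqrt{\gamma\delta})^{1/(1+\alpha)}\big)$ iterations. The corresponding number in [4, Theorem 5] is of order $1+\|K\|/\sqrt{\gamma\delta}$.

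## 4 A lower bound for each operator

We now fix $K$ and let the method use it freely. The proof places a chain of the type used in [26, 19] inside the given operator. An output outside the domains is understood to have infinite gap.

**Theorem 2.** *Let $K$ be a bounded operator between Hilbert spaces, let $R_x,R_y>0$, and let $f=0$. Consider a deterministic method which knows $K$ and makes at most $2N$ calls in total to the Euclidean proximal maps of $g$ and $h^*$, with points and steps of its choice. There exist $g$ and $h^*$, with domains in the balls of radii $R_x$ and $R_y$ about $0$, for which its output $Z$ satisfies*
$$\sup_z\mathcal G(Z,z)\ge\frac{s_{8N+8}\,R_xR_y}{3(N+1)}.$$

*Proof.* Let $m=4N+4$ and $s=\frac23s_{2m}$, which we may assume positive. There is a subspace of dimension $2m$ on which $\|Kx\|\ge s\|x\|$. A singular value decomposition on it gives orthonormal systems $(\alpha_i)_{i\le 2m}$ and $(\alpha_i')_{i\le 2m}$ with $K\alpha_i=t_i\alpha_i'$ and $t_i\ge s$. Define isometries $I_x:\mathbb R^m\to\mathcal X$ and $I_y:\mathbb R^m\to\mathcal Y$ by sending the $i$-th basis vector to
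$$\alpha_i\qquad\text{and}\qquad(s/t_i)\,\alpha_i'+(1-s^2/t_i^2)^{1/2}\alpha'_{m+i},$$
respectively. Then $I_y^TKI_x=sI$.

Let $k=N+1$ and $\kappa=R_x/\sqrt k$. For orthonormal vectors $e_0,\dots,e_{2k}\in\mathbb R^m$, to be chosen below, put
$$p_j=I_x(e_{2j-1}-e_{2j})/\sqrt2,\qquad q_j=I_y(e_{2j-2}+e_{2j-1})/\sqrt2\qquad(1\le j\le k).$$
Let $g$ be the indicator function of the ball of radius $R_x$ in $\operatorname{span}(p_j)$. Let $h^*$ be the indicator function of the ball of radius $R_y$ in $\operatorname{span}(q_j)$, plus $\frac{s\kappa}2\langle q_1,\cdot\rangle$.

We have $\langle Kp_j,q_j\rangle=s/2$ and $\langle Kp_j,q_{j+1}\rangle=-s/2$, and all other such products vanish. At a feasible point $x=\sum_j\xi_jp_j$, the primal objective is therefore
$$\mathcal P(x)=\sup_y\mathcal L(x,y)=\frac{sR_y}2\Big(\sum_{j=1}^k(\xi_j-\xi_{j-1})^2\Big)^{1/2},\qquad\xi_0:=\kappa .$$
Its minimum is $0$, attained at $\xi_1=\dots=\xi_k=\kappa$. If $\xi_k=0$, the Cauchy–Schwarz inequality gives $\mathcal P(x)\ge sR_xR_y/(2k)$.

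We may assume that exactly $2N$ calls are made. We map each query point to $\mathbb R^m$ by $I_x^T$ or $I_y^T$. Fix $e_0$. When the $t$-th query arrives, choose $e_t$ orthogonal to $e_0,\dots,e_{t-1}$ and to the first $t$ queries. After the output $(X,Y)$, choose $e_{2N+1}$ and $e_{2N+2}$ orthogonal to the earlier vectors, to all queries, and to $I_x^TX$. Each choice involves at most $4N+3<m$ linear conditions, so it is possible.

Each proximal map is a projection onto a subspace followed by a radial projection, preceded in the case of $h^*$ by a shift along $q_1$. The $t$-th query is orthogonal to $e_i$ for all $i\ge t$, so its answer depends only on $e_0,\dots,e_t$. The answers can thus be given during the construction, and they agree with the final $g$ and $h^*$. Finally $\langle X,p_k\rangle=0$, and so
$$\sup_z\mathcal G(Z,z)\ge\mathcal P(X)-\min\mathcal P\ge\frac{sR_xR_y}{2k}.\qquad\square$$

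**Remark 6.** Suppose that $s_n\le As_{2n}$ for all $n$, and put $\alpha=\log_2A$ and $m=8N+8$. Then $s_i\le A(m/i)^\alpha s_m$ for $i\le m$, whence
$$(s_1\cdots s_n)^{1/n}\le Ae^\alpha\max(1,m/n)^\alpha s_m .$$
It follows that $L_N\le c(A)\,s_{8N+8}$. For such an operator and $f=0$, the optimal deterministic rate is therefore exactly of order $s_NR_xR_y/N$. Moreover, by (13) and Theorem 2, a rate $o(1/N)$ uniform in $g$ and $h^*$ is possible if and only if $K$ is compact.

## 5 Non-linear primal-dual algorithm

We now assume that both spaces are finite-dimensional and that at least one has the entropy geometry.

In the entropy case, $C_x$ is the simplex, $x^0$ is its centre and $\Omega_x=\log l$. In the Euclidean case, $C_x$ is a ball about $x^0$ of radius $\sqrt{2\Omega_x}>0$ which contains $\operatorname{dom}g$. We define $C_y,y^0,\Omega_y$ in the same way. Let $C=C_x\times C_y$, and let $\nu\ge\log2$ be the largest of the numbers $\Omega_x,\Omega_y$ that belong to a simplex. Put
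$$B=\frac{D_x}{\Omega_x}+\frac{D_y}{\Omega_y},\qquad\|z\|_\Omega^2=\frac{\|x\|^2}{\Omega_x}+\frac{\|y\|^2}{\Omega_y},\qquad\Lambda=L\sqrt{\Omega_x\Omega_y}.$$
The function $B$ is jointly convex in its two arguments, and
$$B(z,z^0)\le2\ \text{ on }C,\qquad B(z,z')\ge\tfrac12\|z-z'\|^2_\Omega,\qquad|\omega(z,z')|\le\Lambda\|z\|_\Omega\|z'\|_\Omega. \tag{14}$$
On a simplex we also use the standard inequality
$$|\sqrt x-\sqrt{x'}|^2\le D_x(x,x'). \tag{15}$$
Here and below, square roots, products and maxima of vectors are taken coordinatewise.

Let $N\ge3$ satisfy $N\ge400\,\nu\log^3N$. The parameters are
$$\theta=\frac{24}N,\qquad M=\Big\lfloor\frac N{200\,\nu\log^3N}\Big\rfloor,\qquad\frac1\eta=\max\Big(2L_f\Omega_x,\ \Lambda\sqrt{\frac{700}M}\Big),\qquad\tau=\eta\Omega_x,\quad\sigma=\eta\Omega_y. \tag{16}$$
Thus $B=\eta D$, $\tau L_f\le1/2$, $M\ge2$, $\eta^2\Lambda^2\le M/700$ and $3\nu M\theta\le1$.

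In place of the Gaussian measure, we integrate over a few linear coordinates and minimize over the others. We call a pair $(V,\Gamma)$ *admissible* if

* $V\subset C$ is compact and convex and contains a positive point;
* $\Gamma:\mathcal X\times\mathcal Y\to\mathbb R^r$ is linear, and each of its rows maps $C$ into an interval of length $8\eta\Lambda$.

For such a pair, with $c=\sqrt{2\pi\theta}+8\eta\Lambda$, let
$$\varphi(w)=\min_{z\in V}\ B(z,z^0)+\tfrac12|w-\Gamma z|^2,\qquad\Psi=-\theta\log\Big(c^{-r}\int_{\mathbb R^r}e^{-\varphi/\theta}\,dw\Big). \tag{17}$$
For $r=0$, the space $\mathbb R^0$ is a point of mass one. The minimizer $z(w)$ is unique, positive and continuous in $w$. The function $\varphi$ is convex, grows quadratically, and has gradient $w-\Gamma z(w)$.

Let $\mu$ be the probability measure proportional to $e^{-\varphi/\theta}$. We call $\Psi$ the *potential* of $(V,\Gamma)$ and $\bar z=\int z(w)\,d\mu$ its *centre*. The centre is positive. Integration by parts gives $\int\nabla\varphi\,d\mu=0$, so the barycentre of $\mu$ is $\Gamma\bar z$.

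> **Algorithm 2: Recentred non-linear primal-dual algorithm**
>
> * Input: $N$ and the parameters (16).
> * Initialization: $V_0=C$, and $\Gamma_0$ has no rows.
> * Iterations: for $n=1,\dots,N$:
>   1. Let $\bar z^n$ be the centre of $(V_{n-1},\Gamma_{n-1})$ and let $z^n=\mathcal{PD}_{\tau,\sigma}(\bar z^n)$.
>   2. If $\eta E_n(C)\le39\theta$, return the average $Z^n$ of (5). Otherwise let $V_n=\{z\in V_{n-1}:\eta\ell_n(z)\ge39\theta\}$.
>   3. If some $z\in V_n$ satisfies
>   $$B(z,\bar z^n)+\tfrac12|\Gamma_{n-1}(z-\bar z^n)|^2\le3\theta, \tag{18}$$
>   form $\Gamma_n$ by appending to $\Gamma_{n-1}$ the row $\gamma^n=\eta\,\omega(v^n,\cdot)/\sqrt{B(z^n,\bar z^n)}$. Otherwise let $\Gamma_n=\Gamma_{n-1}$.

The vector $v^n$ is a modification of $z^n-\bar z^n$. Its $x$-component is $x^n-\bar x^n$ in the Euclidean case and $2\sqrt{\bar x^n}(\sqrt{x^n}-\sqrt{\bar x^n})$ in the entropy case. Its $y$-component is defined likewise. An iteration uses each proximal map once, one gradient, and at most three products with each of $K$ and $K^T$.

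**Theorem 3.** *Algorithm 2 stops after at most $N$ iterations. For an absolute constant $c_0$, its output $(X,Y)$ satisfies*
$$\sup_{(x,y)\in C}\ \mathcal L(X,y)-\mathcal L(x,Y)\le\frac{936}{\eta N}\le c_0\left(\frac{L_f\Omega_x}N+L\sqrt{\nu\,\Omega_x\Omega_y}\ \Big(\frac{\log N}N\Big)^{3/2}\right). \tag{19}$$

**Remark 7.** In this setting, [4, Theorem 1] gives the order $(L_f\Omega_x+L\sqrt{\Omega_x\Omega_y})/N$. For $f=0$, the exponent $3/2$ in (19) cannot be increased by a deterministic method, even when $g$ and $h^*$ are the indicator functions of $C_x$ and $C_y$ [11].

### 5.1 Properties of the potential

Let $\mathsf h$ denote differential entropy, with $\mathsf h=0$ on $\mathbb R^0$. We consider random pairs $(W,\zeta)$ with values in $\mathbb R^r\times V$, where $W$ has a density, finite second moment and finite entropy. For such a pair let
$$\mathcal F(W,\zeta)=\mathbb E\big[B(\zeta,z^0)+\tfrac12|W-\Gamma\zeta|^2\big]-\theta\,\mathsf h(W)+\theta r\log c .$$
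Nonnegativity of relative entropy gives Gibbs' inequality: for $\phi\ge0$ with $e^{-\phi/\theta}$ integrable,
$$\mathbb E\,\phi(W)-\theta\,\mathsf h(W)\ge-\theta\log\int e^{-\phi/\theta},$$
with equality when $W$ has density proportional to $e^{-\phi/\theta}$. Hence $\mathcal F\ge\Psi$, with equality for $W\sim\mu$ and $\zeta=z(W)$.

We also need the displacement convexity of entropy ([15], and [25, Theorems 2.12 and 5.15]).

**(M)** Suppose that the law of $W$ and the measure $\mu$ have densities, finite second moments and finite entropies. Then there is a function $W_0$ of $W$, with law $\mu$, such that $\mathsf h((1-t)W_0+tW)\ge(1-t)\mathsf h(W_0)+t\,\mathsf h(W)$ for $0\le t\le1$.

The next proof follows the usual derivation of transport inequalities from (M), see [18].

**Lemma 3.** *For every pair $(W,\zeta)$ as above,*
$$B(\mathbb E\zeta,\bar z)+\tfrac12|\mathbb EW-\Gamma\,\mathbb E\zeta|^2\le\mathcal F(W,\zeta)-\Psi .$$

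*Proof.* Take $W_0$ from (M) and let $\zeta_0=z(W_0)$. Put $P_t=(1-t)(W_0,\zeta_0)+t(W,\zeta)$ and $q(w,z)=B(z,z^0)+\frac12|w-\Gamma z|^2$. Since $V$ is convex and $\mathcal F(P_0)=\Psi$,
$$\Psi\le\mathcal F(P_t)\le(1-t)\Psi+t\mathcal F(P_1)-\mathbb E\big[(1-t)q(P_0)+tq(P_1)-q(P_t)\big].$$
The bracket is nonnegative. Divided by $t$, it converges as $t\to0$ to the Bregman distance of $q$ between $P_1$ and $P_0$. By Fatou's lemma,
$$\mathcal F(P_1)-\Psi\ge\mathbb E\big[B(\zeta,\zeta_0)+\tfrac12|(W-\Gamma\zeta)-(W_0-\Gamma\zeta_0)|^2\big].$$
We conclude by Jensen's inequality, using the joint convexity of $B$ and the identities $\mathbb E\zeta_0=\bar z$ and $\mathbb E(W_0-\Gamma\zeta_0)=0$. □

**Lemma 4.** *Let $(V,\Gamma)$ and $(V',\Gamma')$ be admissible, with potentials $\Psi,\Psi'$ and centres $\bar z,\bar z'$. Assume that $V'\subset V$, and that $\Gamma'$ consists of the $r$ rows of $\Gamma$ and possibly further rows. Then:*

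*(a) $\Psi\le2+\theta r\log N$.*

*(b) $B(\bar z',\bar z)\le\Psi'-\Psi$.*

*(c) If $\Gamma'=\Gamma$ and $B(z,\bar z)+\frac12|\Gamma(z-\bar z)|^2>3\theta$ for all $z\in V'$, then $\Psi'\ge\Psi+\theta/3$.*

*Proof.* (a) For any fixed $z\in V$ we have $\varphi(w)\le2+\frac12|w-\Gamma z|^2$. Hence $\Psi\le2+\theta r\log(c/\sqrt{2\pi\theta})$. By (16), $c/\sqrt{2\pi\theta}\le1+\sqrt{MN}/40\le N$.

(b) Let $(W',\zeta)$ be the pair which attains $\Psi'$, so that $\mathbb E\zeta=\bar z'$. Write $W'=(W,\xi_1,\dots,\xi_j)$, where $\xi_i$ corresponds to an additional row $\gamma_i$. Let $I_i$ be an interval of length $8\eta\Lambda$ containing $\gamma_i(C)$. Gibbs' inequality gives
$$\tfrac12\mathbb E(\xi_i-\gamma_i(\zeta))^2-\theta\,\mathsf h(\xi_i)\ge\tfrac12\mathbb E\operatorname{dist}(\xi_i,I_i)^2-\theta\,\mathsf h(\xi_i)\ge-\theta\log c .$$
Since $\mathsf h(W')\le\mathsf h(W)+\sum_i\mathsf h(\xi_i)$, we deduce $\mathcal F(W,\zeta)\le\Psi'$. The claim follows from Lemma 3.

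(c) The function
$$\varrho(w)=\min_{z\in V'}\ B(z,\bar z)+\tfrac12|w-\Gamma z|^2$$
is convex, and $\varrho(\Gamma\bar z)>3\theta$. So $\varrho>3\theta$ on a closed half-space $U$ containing $\Gamma\bar z$ (for $r=0$, take $U=\mathbb R^0$). As $\Gamma\bar z$ is the barycentre of $\mu$, (G) gives $\mu(U)\ge1/e$.

Let $\varphi'\ge\varphi$ and $z'(\cdot)$ be the function and the minimizer in (17) for $V'$. Let $W$ have density proportional to $1_Ue^{-\varphi'/\theta}$, and let $\zeta=z'(W)$. Then $\mathbb EW\in U$ and $\mathbb E\zeta\in V'$. By Lemma 3,
$$3\theta<\varrho(\mathbb EW)\le\mathcal F(W,\zeta)-\Psi=\theta\log\frac{\int e^{-\varphi/\theta}}{\int_Ue^{-\varphi'/\theta}} .$$
Using $\varphi'\ge\varphi$ outside $U$, we obtain
$$\int e^{-\varphi'/\theta}\le(e^{-3}+1-e^{-1})\int e^{-\varphi/\theta}\le e^{-1/3}\int e^{-\varphi/\theta}.\qquad\square$$

### 5.2 Convergence analysis

We first check that the algorithm is well defined. If it does not stop at iteration $n$, some point of $C$ satisfies $\eta\ell_j>39\theta$ for all $j\le n$. Moving this point slightly towards $z^0$ gives a positive point of $V_n$. The rows are dealt with in the next lemma.

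**Lemma 5.** *Suppose that $z\in V_n$ satisfies (18). Then $B(z^n,\bar z^n)>0$, the row $\gamma^n$ maps $C$ into an interval of length $8\eta\Lambda$, and $\gamma^n(z-\bar z^n)\ge6\sqrt\theta$.*

*Proof.* Write $b=B(z^n,\bar z^n)$, $u=z^n-\bar z^n$ and $d=z-\bar z^n$. From (4), (18) and $\tau L_f\le1/2$,
$$39\theta\le\eta\ell_n(z)\le3\theta-b/2+\eta\,\omega(u,d).$$
Thus $\eta\,\omega(u,d)\ge36\theta+b/2$. In particular $u\ne0$ and $b>0$.

A simplex component of $u-v^n$ equals $(\sqrt{x^n}-\sqrt{\bar x^n})^2$, and a Euclidean component vanishes. By (15) and the Cauchy–Schwarz inequality,
$$\|u-v^n\|_\Omega\le\sqrt\nu\,b,\qquad\|v^n\|_\Omega\le2\sqrt b .$$
The second bound and (14) give $|\gamma^n(z'-z^0)|\le4\eta\Lambda$ for all $z'\in C$. The first bound and $\|d\|_\Omega\le\sqrt{6\theta}$ give
$$\eta|\omega(u-v^n,d)|\le\eta\Lambda\sqrt{6\nu\theta}\ b\le b/4 .$$
Therefore $\eta\,\omega(v^n,d)\ge36\theta+b/4\ge6\sqrt{\theta b}$. □

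Let $\Psi_n$ be the potential of $(V_n,\Gamma_n)$. We have $\Psi_0=0$, and $\Psi_n$ is nondecreasing by Lemma 4(b). We now show that rows cannot be appended often unless the potential grows.

Two ideas in the proof are adapted from [9, 10]: after rescaling by simplex weights, $K$ has a small Frobenius norm, and the movement of the weights can be controlled on dyadic scales. The determinant argument is the usual bound on the eluder dimension of linear functions [21].

**Lemma 6.** *Let $J=\lceil\log_2M\rceil$. If rows are appended at the iterations $n_0<\dots<n_{M-1}$, then*
$$\Psi_{n_{M-1}-1}-\Psi_{n_0-1}>\frac1{\nu J^2}.$$

*Proof.* Assume the contrary. We use the subscript $j$ for objects of iteration $n_j$. Let $z'_j=(x_j',y_j')$ be a point of $V_{n_j}$ satisfying (18), and put $d_j=z'_j-\bar z_j$.

We first construct one Euclidean norm which suits all $M$ iterations. If $C_x$ is a simplex, let $p^x=\max_j\max(\bar x_j,x'_j)$. Every index $j<M$ is reached from $0$ by steps from $i2^k$ to $(i+1)2^k$, with at most one step for each $k<J$. So, coordinatewise,
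$$\sqrt{p^x}\le\sqrt{\bar x_0}+\sum_{k=0}^{J-1}\Big(\sum_{i}\big(\sqrt{\bar x_{(i+1)2^k}}-\sqrt{\bar x_{i2^k}}\big)^2\Big)^{1/2}+\Big(\sum_j\big(\sqrt{x'_j}-\sqrt{\bar x_j}\big)^2\Big)^{1/2},$$
where $i$ runs over the integers $i\ge0$ with $(i+1)2^k<M$.

By (15) and Lemma 4(b), the squared Euclidean norm of the $k$-th term in the sum is at most $\nu$ times a telescoping sum of increments of $\Psi$. It is thus at most $1/J^2$. By (15) and (18), the squared norm of the last term is at most $3\nu M\theta\le1$. Hence $|\sqrt{p^x}|\le3$, that is, $\sum_ip_i^x\le9$.

If $\mathcal X$ is Euclidean, we use orthonormal coordinates and let $p^x=(1,\dots,1)$. We define $p^y$ in the same way, and set
$$|z|_p^2=\frac1{\Omega_x}\sum_i\frac{x_i^2}{p_i^x}+\frac1{\Omega_y}\sum_k\frac{y_k^2}{p_k^y}.$$
From (15) and the identity $x'-\bar x=(\sqrt{x'}+\sqrt{\bar x})(\sqrt{x'}-\sqrt{\bar x})$, we get
$$|d_j|_p^2\le4B(z_j',\bar z_j),\qquad|v_j|_p^2\le4B(z_j,\bar z_j). \tag{20}$$

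From now on we use coordinates which are orthonormal for $|\cdot|_p$. Let $T$ be the matrix of $z\mapsto\eta\,\omega(z,\cdot)$. Its Frobenius norm satisfies
$$\|T\|_F^2=2\eta^2\Omega_x\Omega_y\sum_{k,i}K_{ki}^2\,p^y_kp^x_i\le162\,\eta^2\Lambda^2 .$$
Indeed, for two simplices $|K_{ki}|\le L$, and the sum is at most $81L^2$. If there is only one simplex, the corresponding rows or columns of $K$ have Euclidean norm at most $L$, and the sum is at most $9L^2$.

Let $G$ be the matrix with columns $\gamma_0,\dots,\gamma_{M-1}$. By (20), $G=TQ$, where each column of $Q$ has norm at most $2$. The singular values $t_1,\dots,t_M$ of $G$ (completed by zeros if necessary) therefore satisfy
$$\sum_it_i\le\|T\|_F\|Q\|_F\le\sqrt{648M}\,\eta\Lambda<M .$$
By the arithmetic-geometric mean inequality,
$$\det(I+GG^T)\le\prod_i(1+t_i)^2<4^M. \tag{21}$$

On the other hand, let $A_j=I+\sum_{i<j}\gamma_i\gamma_i^T$. The $\gamma_i$ with $i<j$ are rows of $\Gamma_{n_j-1}$, so (18) and (20) give $d_j^TA_jd_j\le12\theta$. By Lemma 5,
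$$36\theta\le(\gamma_j^Td_j)^2\le12\theta\ \gamma_j^TA_j^{-1}\gamma_j .$$
Thus $\det A_{j+1}=(1+\gamma_j^TA_j^{-1}\gamma_j)\det A_j\ge4\det A_j$. This gives $\det(I+GG^T)=\det A_M\ge4^M$, which contradicts (21). □

*Proof of Theorem 3.* Suppose that the algorithm completes $N$ iterations without stopping, and that it appends $r$ rows. We divide the corresponding iterations into consecutive groups of $M$. By Lemma 6 and the monotonicity of the potential, $\lfloor r/M\rfloor\le\nu J^2\Psi_N$. As $\nu J^2\ge1/2$, this gives
$$r\le M\nu J^2(2+\Psi_N).$$
Since $J\le\log_2N$, the choice (16) yields
$$\theta M\nu J^2\log N\le\frac{24}{200(\log2)^2}<\frac14 .$$
Hence $\theta r\log N\le(2+\Psi_N)/4$. Combining this with Lemma 4(a), we find $\Psi_N\le10/3$ and $\theta r\le4/3$.

By Lemma 4(c), each of the other $N-r$ iterations raises the potential by at least $\theta/3$. So $\theta(N-r)\le10$. Altogether $24=\theta N\le10+4/3$, which is false.

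The algorithm therefore stops at some $n\le N$, and Lemma 2 bounds the gap by $39\theta/\eta=936/(\eta N)$. The second inequality in (19) follows from (16) and $M\ge N/(400\,\nu\log^3N)$. □

## 6 Conclusion

The order $\|K\|/N$ in the ergodic estimate of [4] can be improved without evaluating the proximal maps more often. In the Euclidean case the norm is replaced by the entropy number $L_N$, and for $f=0$ this is optimal for each operator with bounded ratios $s_n/s_{2n}$. With an entropy distance on at least one side, the coupling term has order $N^{-3/2}$ up to logarithms.

The results have several limits. Unlike the algorithm of [4], ours take the number of iterations and a radius as inputs. The constant in Theorem 3 is large, and we have not looked for an efficient way to compute the centres of Algorithm 2. The term in $L_f$ remains of order $1/N$, so the accelerated method of [5] is preferable when this term dominates. We do not know whether the two improvements can be combined, or how far they extend to other Bregman distances.
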